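# Efficient Forecasting Competitions Must Sometimes Favor Worse Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Frongillo et al. [2020] sought competitions that find the best of $n$ forecasters from $O(\log n)$ events, and remarked that ideally a more accurate forecaster should be more likely to win. We show that these aims conflict, and we determine by how much. We work with $m$ independent binary events and squared-error accuracy, and our lower bounds cover all mechanisms, truthful or not.

If the ideal holds exactly, a forecaster who leads by $\epsilon$ can be guaranteed a winning probability of only $(1+\epsilon)/n$, however large $m$ is. Suppose instead that the winner must be within $\epsilon$ of the best with a fixed probability of at least $3/4$, where $\epsilon$ is small, $n$ is large, and $m\ge C\epsilon^{-2}\ln n$. Then in some instance a contestant multiplies her chances by $\exp(\Omega(\ln^2 n/(\epsilon^2m)))$ by submitting forecasts that are worse by $\Omega(\ln n/(\epsilon m))$. For $m=\Theta(\epsilon^{-2}\ln n)$, this is a factor of $n^{\Omega(1)}$ for a loss of $\Omega(\epsilon)$. Multiplicative Weights matches both bounds. The same bounds govern comparisons between two rivals when $m\le n^{2-\gamma}/\epsilon^2$, for fixed $\gamma>0$. For rivals, however, there is a phase transition: once $m\ge Cn^2\epsilon^{-2}\ln m$, the unavoidable accuracy difference drops to $\exp(-\Theta(\epsilon^2m/n^2))$.

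## 1 Introduction

A competition should usually pick a good forecaster, and better forecasts should have better odds. The usual rule, in which the highest total score wins, meets the first goal with $O(\epsilon^{-2}\ln n)$ events. It fails the second because it rewards variance [Lichtendahl and Winkler, 2007]. Aldous [2019] found in simulations that its winner is often not among the most accurate contestants, and called this the prediction tournament paradox. We ask whether any rule avoids the problem.

Work on alternative rules has concentrated on truthfulness. Witkowski et al. [2018] introduced the truthful ELF mechanism. Frongillo et al. [2020, 2021] showed that it needs $\Theta(n\ln n)$ events for fixed $\epsilon$, and the later paper showed that Multiplicative Weights is approximately truthful with $O(\epsilon^{-2}\ln n)$ events. Truthfulness, however, only identifies a forecaster's best possible report. It says nothing about which of two rivals has better odds, or about which of two imperfect models a Kaggle contestant should submit.

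The closest work is by Witkowski et al. [2023], who call a mechanism *rank accurate* if winning probabilities are ordered by accuracy. They give one mechanism that is rank accurate and a different one that finds the best forecaster as $m$ grows. They prove the first optimal for two forecasters and one event, among smooth, anonymous, strictly truthful and rank accurate mechanisms. We know of no result on whether a single mechanism can do both jobs for independent events, even approximately.

Section 3 settles the exact question. For all $n\ge3$ and all $m$, the best guarantee available to a rank accurate mechanism is $(1+\epsilon)/n$, which is attained by running ELF on one random event. On generic reports, mixtures of that rule with a uniform draw are the only truthful and rank accurate mechanisms.

Sections 4 and 5 contain our main results. We say there is an *inversion* when worse forecasts have better odds, and we call the difference in accuracy its *width*. Fix a failure probability $\delta\le1/4$ and a constant $\gamma>0$. Let $\epsilon$ be small, $n$ large, and $m\ge C\epsilon^{-2}\ln n$. Among mechanisms whose winner is within $\epsilon$ of the best with probability $1-\delta$, the smallest achievable worst-case width is as follows.

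| Comparison | Number of events | Optimal width |
|---|---|---|
| Two submissions of one contestant | all such $m$ | $\Theta(\ln n/(\epsilon m))$ |
| Two rivals | $m\le n^{2-\gamma}/\epsilon^2$ | $\Theta(\ln n/(\epsilon m))$ |
| Two rivals | $m\ge Cn^2\epsilon^{-2}\ln m$ | $\exp(-\Theta(\epsilon^2m/n^2))$ |

In the first two rows, the optimal worst-case ratio of the two winning probabilities is $\exp(\Theta(\ln^2n/(\epsilon^2m)))$. These inversions are not confined to hopeless contestants. With $m=\Theta(\epsilon^{-2}\ln n)$ events, the worse forecasts win with probability at least $n^{-0.02}$.

The lower bounds build on a familiar idea from contract theory: a reward that deters gambling must be concave [Barron et al., 2020]. Two features of our setting prevent a direct application. A forecaster's gambles move her total score by only about $\sqrt m$. The mechanism also sees each gamble and may penalize it however it likes. We handle both by playing opposite gambles against a ladder of safe reports.

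## 2 Model and Definitions

We use the model of Frongillo et al. [2020]. There are $n\ge3$ forecasters and $m$ independent events. Event $k$ has outcome $x_k\in\{0,1\}$ and true probability $\theta_k\in[0,1]$. Forecaster $i$ reports $y_i\in[0,1]^m$. An *instance* is a profile of reports $y$ together with $\theta$.

**Definition 1.** *A **mechanism** $M$ assigns to each $(y,x)$ a distribution $(M_1(y,x),\dots,M_n(y,x))$ over winners. We write $\pi_i(y,\theta)=\mathbb E_{x\sim\theta}M_i(y,x)$. The mechanism is **truthful** if, for all $i$, $y_{-i}$ and beliefs $p\in(0,1)^m$, the report $y_i=p$ maximizes $\pi_i(y,p)$.*

**Definition 2.** *The **accuracy** of a report $v$ is $a(v)=1-\frac1m\|v-\theta\|_2^2$. Let $a_i=a(y_i)$, let $i^*$ maximize $a_i$, and let $a^*=a_{i^*}$. The **gap** of an instance is $a^*-\max_{j\ne i^*}a_j$.*

**Definition 3.** *$M$ is **$(\epsilon,\delta)$-accurate** if in every instance the forecasters with $a_j\le a^*-\epsilon$ win with total probability at most $\delta$. It is **$(\epsilon,\delta)$-gap-accurate** if this holds in every instance with gap at least $\epsilon$.*

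The first notion follows Frongillo et al. [2021]. The second, weaker one follows Witkowski et al. [2018] and Frongillo et al. [2020].

**Definition 4.** *Fix $\theta$, and consider reports $v,v'$ with $a(v)\ge a(v')$ and winning probabilities $\pi,\pi'$. They form an **inversion** of **width** $a(v)-a(v')$ if $\pi'>\pi$. It is a **rank inversion** if $v,v'$ belong to two forecasters in the same profile. It is an **incentive inversion** if they are two alternatives for one forecaster, with all other reports fixed. $M$ is **rank accurate** if it has no rank inversions.*

The definition of rank accuracy in Witkowski et al. [2023] implies ours.

Let $L=\ln(n/\delta)$. In Corollary 6 and in Sections 4 and 5 we assume

$$\delta\le\tfrac14,\qquad \epsilon\le 1/C_0,\qquad \epsilon^2m\ge C_0L, \tag{1}$$

where $C_0$ is a sufficiently large absolute constant. In proofs, $C$ denotes an absolute constant that may change from line to line and does not depend on $C_0$.

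### 2.1 Useful facts

The total quadratic score of a report $v$ is $F(v)=\sum_k\big(1-(v_k-x_k)^2\big)$. We write $F_i=F(y_i)$. The next two facts are standard.

**Lemma 5.** *$F(v)-F(v')$ has mean $m(a(v)-a(v'))$. For $t>0$, it falls $tm$ or more below its mean with probability at most $e^{-t^2m/2}$.*

Proof: Event $k$ contributes $v_k'^2-v_k^2+2(v_k-v'_k)x_k\in[-1,1]$, whose mean is $(v'_k-\theta_k)^2-(v_k-\theta_k)^2$. Apply Hoeffding's inequality. □

Taking $t=\epsilon/2$ and a union bound gives the following.

**Corollary 6.** *Under (1), with probability at least $1-\delta/2$, every $j$ with $a_j\le a^*-\epsilon$ has $F_j<F_{i^*}-\epsilon m/2$.*

By independence, $\pi_i(y,\theta)$ is a multilinear polynomial in $\theta$.

**Lemma 7.** *Let $\ell(\theta)$ be an affine function that depends on every $\theta_k$ and has a zero in $(0,1)^m$. If a multilinear polynomial $P$ vanishes at all zeros of $\ell$ in $(0,1)^m$, then $P$ is a constant multiple of $\ell$.*

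Proof: $P$ vanishes on a nonempty relatively open subset of the hyperplane $\ell=0$, and hence on all of it. So $P=\ell Q$ for a polynomial $Q$. Since $\ell$ already has degree one in every variable, $Q$ is constant. □

## 3 Single-lottery ELF

Let $M^{\mathrm{one}}$ choose one event uniformly at random and give the prize to the winner of ELF's lottery for that event. Witkowski et al. [2023] call this mechanism ELF and show that it is truthful. Writing $\bar F$ and $\bar a$ for averages over all forecasters,

$$M^{\mathrm{one}}_i(y,x)=\frac1n+\frac{F_i-\bar F}{m(n-1)},\qquad \pi_i=\frac1n+\frac{a_i-\bar a}{n-1}. \tag{2}$$

So $M^{\mathrm{one}}$ is rank accurate, and a forecaster who leads by $\epsilon$ wins with probability at least $(1+\epsilon)/n$.

### 3.1 Optimality

This guarantee is barely better than a uniform draw, yet it is optimal under a condition weaker than rank accuracy. As in the theory of unbiased tests [Lehmann and Romano, 2005], the proof turns an inequality into an equality on a boundary.

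**Theorem 8.** *Suppose that in every instance, every forecaster of maximal accuracy wins with probability at least $1/n$. Then for every $m$ and every $\epsilon\in(0,1]$ there is an instance with gap $\epsilon$ in which the best forecaster wins with probability at most $(1+\epsilon)/n$.*

Proof: Let forecaster 1 report 1 on every event and let the others report 0. Then $a_1-a_j=\ell(\theta):=\frac2m\sum_k\theta_k-1$ for $j\neq1$. When $\ell(\theta)=0$ all $n$ forecasters have maximal accuracy, which forces $\pi_1=1/n$. By Lemma 7, $\pi_1=1/n+c\,\ell(\theta)$ for a constant $c$. Since $\pi_1\ge0$ at $\theta=0$, we have $c\le1/n$. Now take every $\theta_k=(1+\epsilon)/2$. □

In particular, no rank accurate mechanism finds the best forecaster with probability tending to 1.

### 3.2 Uniqueness

Call a profile *generic* if all reports lie in $(0,1)$ and no two forecasters agree on any event.

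**Theorem 9.** *If $M$ is rank accurate, then for each generic $y$ there is $\lambda(y)\ge0$ such that, for all $i$ and $x$,*

$$M_i(y,x)=\frac{1-\lambda(y)}n+\lambda(y)M_i^{\mathrm{one}}(y,x).$$

*If $M$ is also truthful, then $\lambda$ is a constant in $[0,1]$.*

Proof: The affine function $a_i-a_j$ depends on every $\theta_k$ and vanishes at $(y_i+y_j)/2$. Lemma 7 gives $\pi_i-\pi_j=c_{ij}(a_i-a_j)$, where $c_{ij}=c_{ji}\ge0$. For distinct $i,j,l$ it follows that

$$(c_{ij}-c_{il})(a_i-a_j)+(c_{jl}-c_{il})(a_j-a_l)=0.$$

The functions $a_i-a_j$ and $a_j-a_l$ are linearly independent. Otherwise $y_i$ and $y_l$ would be reflections of $y_j$ in the same hyperplane, and hence equal. So all $c_{ij}$ share a value $c$, and averaging over $j$ gives $\pi_i=1/n+c(a_i-\bar a)$. Set $\lambda(y)=(n-1)c$ and take $\theta=x$.

Now suppose $M$ is truthful. Fix $y_{-i}$ and regard $\lambda$ as a function of $i$'s report. Let $\Psi(p)$ be the average of $\|y_j-p\|_2^2$ over $j\ne i$. As $i$ has two distinct rivals, $\Psi\ge\psi$ for some constant $\psi>0$. With belief $p$ and a report $v$ that keeps the profile generic, she wins with probability

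$$\frac1n+\frac{\lambda(v)}{nm}\big(\Psi(p)-\|v-p\|_2^2\big).$$

If $p$ also keeps the profile generic, truthfulness gives $\lambda(p)\ge\lambda(v)(1-\|v-p\|_2^2/\psi)$.

All but finitely many points on the segment from $v$ to $p$ keep the profile generic. Applying the inequality along $T$ steps of length $O(1/T)$ and letting $T\to\infty$ gives $\lambda(p)\ge\lambda(v)$. By symmetry, $\lambda(p)=\lambda(v)$.

Any two generic profiles can be joined by changing one report at a time, by way of a generic profile that shares no entries with either. So $\lambda$ is constant. Finally, let $y_1$ tend to all ones and the other reports to all zeros, with $x=0$. Then $M_1^{\mathrm{one}}\to0$, so $M_1\ge0$ forces $\lambda\le1$. □

## 4 Multiplicative Weights

Accurate mechanisms must therefore have inversions, and we now ask how small they can be. Multiplicative Weights selects $i$ with probability proportional to $e^{\eta F_i}$. We take $\eta=2\ln(2n/\delta)/(\epsilon m)$.

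### 4.1 Upper bound

Frongillo et al. [2021] proved the accuracy of this mechanism. Our bound on its inversions uses the same insensitivity to single events as their proof of approximate truthfulness.

**Theorem 10.** *Under (1), Multiplicative Weights is $(\epsilon,\delta)$-accurate. Each of its rank or incentive inversions has width less than $4\ln(2n/\delta)/(\epsilon m)$ and satisfies $\pi'\le\exp\big(8\ln^2(2n/\delta)/(\epsilon^2m)\big)\,\pi$.*

Proof: On the event in Corollary 6, each $j$ with $a_j\le a^*-\epsilon$ is selected with probability at most $e^{-\eta\epsilon m/2}=\delta/(2n)$. This proves accuracy.

Let $P(x)$ and $P'(x)$ be the selection probabilities of $v$ and $v'$. Then

$$P-P'=h\cdot\big(e^{\eta(F(v)-F(v'))}-1\big),$$

where $h=P'$ for two rivals and $h=P'(1-P)$ for two alternatives. Flipping one outcome changes each score by at most 1, so it changes $\ln h$ by at most $4\eta$.

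Let $Q$ be the law of $x$ reweighted by $h$. Given the other outcomes, reweighting shifts the log-odds of $x_k$ by at most $4\eta$, so $|\mathbb E_Qx_k-\theta_k|\le\eta$. Hence $\mathbb E_Q[F(v)-F(v')]\ge m(a(v)-a(v')-2\eta)$. By Jensen's inequality,

$$\pi-\pi'\ge\mathbb E[h]\,\big(e^{\eta m(a(v)-a(v')-2\eta)}-1\big).$$

The right side is nonnegative if $a(v)-a(v')\ge2\eta$. Since $\mathbb E[h]\le\pi'$, we also get $\pi\ge e^{-2\eta^2m}\pi'$ whenever $a(v)\ge a(v')$. □

### 4.2 Test reports

All remaining lower bounds use one family of reports. Let $N=2\lfloor m/8\rfloor$, so $m/5\le N\le m/4$. Call the first $2N$ events *open*, and give every other event probability 1. Let $u=\sum_{k\le2N}x_k-N$.

Reporting $0$, $\frac12$ or $1$ on all open events earns $N-u$, $3N/2$ or $N+u$ on them. A suitable report on the other events earns any desired total in $[0,2N]$. So for each *type* $\sigma\in\{-1,0,1\}$ and *handicap* $z\in[-N/2,N]$ there is a report $v(\sigma,z)$, constant on the open events, with

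$$F(v(\sigma,z))=\tfrac52N-z+\sigma u.$$

Type 0 is safe, and types $\pm1$ are opposite gambles.

In a profile of such reports, a forecaster's *payoff* $w(u)$ is her selection probability averaged over the outcomes of the open events with that value of $u$. Call a law $\nu$ of $u$ *admissible* if it arises from some $\theta$. Then $\mathbb E_\nu w$ is her winning probability averaged over all permutations of the open coordinates of $\theta$. These permutations do not change any accuracy. Consequently, the linear inequalities on winning probabilities that follow from accuracy, or from the absence of inversions, also hold for the quantities $\mathbb E_\nu w$.

Let $U,V$ be independent copies of $\mathrm{Bin}(N,\frac12)-N/2$, one for each half of the open events. Two kinds of law are admissible:

- the law of $U+V$ given $U$, which has mean $U$;
- the law of $U+V$ reweighted by $e^{tU}$, which has mean $\frac N2\tanh\frac t2$.

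The second kind simply gives the first $N$ events probability $e^t/(1+e^t)$.

### 4.3 Lower bound

In this subsection, payoffs inside expectations are evaluated at $U+V$ unless another law is indicated. Fix $1\le\Lambda\le L/C_0$ and set

$$\tau=\frac\Lambda{\epsilon m},\quad R=\frac{\tau N}{10},\quad\Gamma=e^{\tau^2N/160},\quad\alpha=\frac{e^{-C_0\Lambda}}{(\epsilon^2m)^2},\quad\Delta=\cosh2\tau U-\cosh\tau U\ge0.$$

By (1), $\tau\le\epsilon/100$. So $R\le\epsilon m/2$, $\tau^2N\le\Lambda/400$ and $\Gamma^8\le e^\Lambda$. For $|t|\le10\tau$ we have $\mathbb Ee^{tU}\le e^{t^2N/8}\le e^\Lambda$. Using Hoeffding's inequality and $\frac32\tau^2U^2\le\Delta\le\cosh2\tau U-1$, we also have

$$P(|U|>\epsilon m)\le2e^{-8\epsilon^2m},\qquad\tfrac38\tau^2N\le\mathbb E\Delta\le\tau^2Ne^\Lambda,\qquad\tau^2N\ge\frac1{5\epsilon^2m}. \tag{3}$$

For an integer $1\le s\le\sqrt N$, let $I=s\cdot\mathbb 1(s\text{ divides }U)$. Let $\xi=0$ if $s=1$, and $\xi=4e^{-3N/(4s^2)}$ otherwise. The next lemma records two ways in which $U$ remains random once $U+V$ is known.

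**Lemma 11.** *Let $g$ be a function of $U+V$ with values in $[0,1]$.*

*(a) For $|t|\le1$, $\;|\mathbb E[(I-1)e^{tU}g]|\le\xi\,\mathbb Ee^{tU}$.*

*(b) $(\Gamma^8-1)\,\mathbb E[g\cosh\tau U]\le\mathbb E[\Delta g]+e^{2\Lambda-\epsilon^2m}$.*

Proof: Pair the $k$th coin of $U$ with the $k$th coin of $V$. Condition on the $N$ pair sums, which determine $g$. Let $D$ be the number of pairs with sum 1.

(a) After reweighting by $e^{tU}$, the coins of $U$ have bias $p\in[\frac14,\frac34]$. Still $D\sim\mathrm{Bin}(N,\frac12)$, and conditionally $U$ is a constant plus $\mathrm{Bin}(D,p)$. Write $I-1=\sum_{j=1}^{s-1}\omega^{jU}$ with $\omega=e^{2\pi\mathrm i/s}$. The conditional mean of $\omega^{jU}$ has modulus

$$|1-p+p\omega^j|^D\le\big(1-\tfrac38\sin^2(\pi j/s)\big)^D.$$

The right side has expectation $(1-\frac3{16}\sin^2(\pi j/s))^N\le\exp\big(-3N\min(j,s-j)^2/(4s^2)\big)$. These bounds sum to at most $\xi$.

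(b) Conditionally, $U$ is $(U+V)/2$ plus $D$ independent fair steps of $\pm\frac12$. So $\cosh tU$ has conditional mean $\cosh(t(U+V)/2)\cosh(t/2)^D$. Since $\cosh\tau/\cosh(\tau/2)\ge e^{\tau^2/5}$, the value at $t=2\tau$ is at least $\Gamma^8$ times the value at $t=\tau$ whenever $D\ge N/4$. The event $D<N/4$ has probability at most $e^{-N/8}$. By Cauchy–Schwarz, it contributes at most $e^{2\Lambda-N/16}\le e^{2\Lambda-\epsilon^2m}$ to the left side. □

Let $Z$ be the set of multiples of $s$ in $[0,6\epsilon m]$, and let $K=|Z|$. The *ladder* consists of the safe reports $v(0,z)$ and the gambles $v(\pm1,z-R)$, for $z\in Z$. Denote their payoffs by $B_z$ and $A^\pm_z$. The key lemma says that, without large inversions, the low rungs must keep a substantial share of the safe payoffs.

**Lemma 12.** *Suppose that for every admissible $\nu$, whenever a ladder report with payoff $w$ leads one with payoff $w'$ by at least $R$ in expected total score,*

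$$\mathbb E_\nu w'\le\Gamma\,\mathbb E_\nu w+\alpha. \tag{4}$$

*Then, with $\beta=\alpha+\xi+e^{-\epsilon^2m}$,*

$$\sum_{z\in Z}\mathbb E[\Delta B_z]\le e^{C\Lambda}\Big(\sum_{z\in Z,\;z>3\epsilon m}\mathbb E[\Delta B_z]+K\beta\Big).$$

Proof: We compare each gamble with safe reports twice, once before and once after $U$ is revealed.

After reweighting by $e^{-\tau U}$, the mean of $u$ is $-\frac N2\tanh\frac\tau2\le-2R$. So $v(0,z)$ leads $v(1,z-R)$ by at least $R$. Together with the mirror image, this gives

$$\mathbb E[e^{\mp\tau U}A_z^\pm]\le\Gamma\,\mathbb E[e^{\mp\tau U}B_z]+\alpha e^\Lambda. \tag{5}$$

Next condition on $U$. If $z-U\in Z$, then $v(1,z-R)$ leads $v(0,z-U)$ by exactly $R$. Setting $B_z=0$ for $z\notin Z$, we have in all cases

$$\mathbb E[B_{z-U}\mid U]\le\Gamma\,\mathbb E[A_z^+\mid U]+\alpha.$$

Multiply by $Ie^{-\tau U}$ and take expectations. Remove $I$ on the right with Lemma 11(a), then apply (5). For each $z\in Z$ we obtain

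$$\mathbb E[Ie^{-\tau U}B_{z-U}]\le\Gamma^2\,\mathbb E[e^{-\tau U}B_z]+e^{C\Lambda}\beta. \tag{6}$$

We combine these inequalities using the weights

$$f(z)=(e^{3\tau z}-1)(1-\kappa e^{3\tau z}),\qquad\kappa=e^{-18\Lambda}.$$

On $[0,6\epsilon m]$ we have $0\le f(z)\le e^{3\tau z}\le e^{18\Lambda}$, and outside this interval $f$ is negative. Hence, whenever $s$ divides $U$,

$$\sum_{z\in Z}f(z)B_{z-U}\ge\sum_{z\in Z}f(z+U)B_z.$$

Moreover,

$$e^{-\tau U}f(z+U)=(1+\kappa)e^{3\tau z}e^{2\tau U}-e^{-\tau U}-\kappa e^{6\tau z}e^{5\tau U}.$$

This is a combination of three exponentials in $U$ with coefficients of size at most $e^{C\Lambda}$, so Lemma 11(a) removes $I$ again. Summing (6) with weights $f(z)$ therefore gives

$$\sum_{z\in Z}\mathbb E[e^{-\tau U}f(z+U)B_z]\le\Gamma^2\sum_{z\in Z}f(z)\,\mathbb E[e^{-\tau U}B_z]+e^{C\Lambda}K\beta.$$

The gambles of type $-1$ give the same inequality with $-U$ in place of $U$ in the factors multiplying $B_z$. Average the two and subtract $\sum_zf(z)\mathbb E[B_z\cosh\tau U]$ from both sides:

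$$\begin{aligned}&\sum_{z\in Z}\mathbb E\Big[\Big((1+\kappa)e^{3\tau z}\Delta-\kappa e^{6\tau z}(\cosh5\tau U-\cosh\tau U)\Big)B_z\Big]\\&\qquad\le(\Gamma^2-1)\sum_{z\in Z}f(z)\,\mathbb E[B_z\cosh\tau U]+e^{C\Lambda}K\beta.\end{aligned} \tag{7}$$

Since $\Gamma^2-1\le(\Gamma^8-1)/4$, Lemma 11(b) bounds the right side by $\frac14\sum_ze^{3\tau z}\mathbb E[\Delta B_z]+e^{C\Lambda}K\beta$. For the left side, use the identity

$$\cosh5t-\cosh t=8\cosh\tfrac t2\,\cosh t\,\cosh\tfrac{3t}2\,(\cosh2t-\cosh t).$$

It shows that $\cosh5\tau U-\cosh\tau U\le8e^{3\Lambda}\Delta$ when $|U|\le\epsilon m$. By (3) and Cauchy–Schwarz, the event $|U|>\epsilon m$ contributes at most $2e^{\Lambda-\epsilon^2m}$ to $\mathbb E\cosh5\tau U$. So (7) implies

$$\sum_{z\in Z}e^{3\tau z}\Big(\tfrac34-8e^{3\tau z-15\Lambda}\Big)\mathbb E[\Delta B_z]\le e^{C\Lambda}K\beta.$$

For $z\le3\epsilon m$ we have $3\tau z\le9\Lambda$, so the coefficient of $\mathbb E[\Delta B_z]$ is at least $\frac12$. For the other $z$ it is at least $-8e^{21\Lambda}$. Rearranging proves the lemma. □

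We first let the ladder be the menu of a single contestant.

**Theorem 13.** *Assume (1), and let $1\le\Lambda\le L/C_0$. Every $(\epsilon,\delta)$-gap-accurate mechanism has an incentive inversion with*

$$a(v)-a(v')\ge\frac\Lambda{50\,\epsilon m}\qquad\text{and}\qquad\pi'>\exp\Big(\frac{\Lambda^2}{800\,\epsilon^2m}\Big)\pi+\frac{e^{-C_0\Lambda}}{(\epsilon^2m)^2}. \tag{8}$$

Proof: Suppose not. Since $N\ge m/5$, inequality (4) then holds for any two alternatives of one forecaster whose expected total scores differ by at least $R$.

Let forecaster $n$ report $v(0,\frac32\epsilon m)$ and let the others report $v(0,\frac52\epsilon m)$. The gap is $\epsilon$, so the others have total expected payoff at most $\delta$ under every admissible law. Conditioning on $U$ shows that some $i<n$ has a payoff $w$ with $\mathbb E[\Delta w]\le(2\delta/n)\mathbb E\Delta$.

Take $s=1$, and let $A_z^\pm,B_z$ be $i$'s payoffs when she alone switches to the ladder reports. If $z>3\epsilon m$, her original report leads $v(0,z)$ by at least $R$, so

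$$\mathbb E[\Delta B_z]\le(2\Gamma\delta/n+\alpha)\,\mathbb E\Delta. \tag{9}$$

If $z\le\epsilon m/2$, then $v(0,z)$ puts her ahead of everyone by at least $\epsilon$ in accuracy, so $\mathbb E[\Delta B_z]\ge\frac34\mathbb E\Delta$. At least $K/14$ values of $z$ are of this kind.

Apply Lemma 12, divide by $K\,\mathbb E\Delta$, and use (3):

$$1\le e^{C\Lambda}\big(\delta/n+\epsilon^2m\,\alpha+\epsilon^2m\,e^{-\epsilon^2m}\big).$$

Each term in parentheses is at most $e^{-C_0\Lambda}$. This is a contradiction when $C_0$ is large. □

For rank inversions the entire ladder must fit into one profile. Its rungs can be nearly $\sqrt m$ apart, so it needs only about $\epsilon\sqrt m$ forecasters. This is the source of the threshold $m\approx n^2/\epsilon^2$.

**Theorem 14.** *Assume (1) and $\epsilon^2m\le n^2/(C_0L)$. Let*

$$1\le\Lambda\le\frac1{C_0}\ln\frac n{\delta\epsilon\sqrt{mL}}.$$

*Every $(\epsilon,\delta)$-accurate mechanism has a rank inversion satisfying (8).*

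Proof: Suppose not, so that (4) holds between rivals. Note that $\Lambda\le L/C_0$. Take $s=\lfloor\sqrt{N/(4L)}\rfloor$. Then $\xi\le4(\delta/n)^3$ and $K\le55\epsilon\sqrt{mL}\le n/6$.

Assign the $3K$ ladder reports to different forecasters. The remaining forecasters, at least $n/2$ of them, report $v(0,2\epsilon m)$. Under every admissible law their expected payoffs total at most $\delta$, so one of them has expected payoff at most $2\delta/n$. She leads $v(0,z)$ by at least $R$ when $z>3\epsilon m$. Conditioning on $U$ shows that (9) holds again for these $z$.

We next show that the safe reports receive enough of the prize. Let $B=\sum_zB_z$ and $A^\pm=\sum_zA_z^\pm$. These take values in $[0,1]$, and $\mathbb E[A^++A^-+B]\ge\frac34$. Also

$$\mathbb EA^\pm\le e^\Lambda\,\mathbb E[e^{\mp\tau U}A^\pm]+P(|U|>\epsilon m).$$

Applying (5), and then Lemma 11(b) with $\Gamma^8-1\ge\tau^2N/20$, gives

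$$1\le e^{C\Lambda}\big(\mathbb E[B\cosh\tau U]+K\beta\big)\le e^{C\Lambda}\Big(\frac{\mathbb E[\Delta B]+\beta}{\tau^2N}+K\beta\Big).$$

Bound $\mathbb E[\Delta B]$ by Lemma 12 and (9), and use (3). The result is

$$1\le e^{C\Lambda}\,\epsilon\sqrt{mL}\,\big(\delta/n+\epsilon^2m\,\beta\big).$$

Since $C_0L\le\epsilon^2m\le n^2$, we have $\epsilon^2m(\xi+e^{-\epsilon^2m})\le5\delta/n$. Both $\epsilon\sqrt{mL}\cdot\delta/n$ and $\epsilon\sqrt{mL}\cdot\epsilon^2m\,\alpha$ are at most $e^{-C_0\Lambda}$. So $1\le7e^{(C-C_0)\Lambda}$, a contradiction. □

For fixed $\delta$ and large $n$, we may take $\Lambda=\Theta(\ln n)$ in Theorem 13. We may do the same in Theorem 14 if $\epsilon^2m\le n^{2-\gamma}$. Both the width and the logarithm of the ratio then match Theorem 10 up to constant factors. The consequences are strongest for the most efficient mechanisms.

**Corollary 15.** *Fix $\delta\le\frac14$ and $b\ge1$. There is $c>0$ such that the following holds for all large $n$. If $\epsilon\le1/C_0$ and $C_0^3L\le m\le bL/\epsilon^2$, then every $(\epsilon,\delta)$-accurate mechanism has a rank inversion and an incentive inversion, each with*

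$$a(v)-a(v')\ge c\epsilon,\qquad\pi'\ge n^c\,\pi,\qquad\pi'\ge n^{-0.02}.$$

Proof: The mechanism is also accurate for $\epsilon'=\max(\epsilon,\sqrt{C_0L/m})$. This value satisfies (1), and $\epsilon'^2m\le\max(b,C_0)L$. Apply Theorems 13 and 14 with $\epsilon'$ and $\Lambda=L/(100C_0)$. □

## 5 Cluster mechanism

Multiplicative Weights remains optimal for incentive inversions however many events there are. For rank inversions, a different mechanism is exponentially better once $m$ is well above $n^2/\epsilon^2$.

Fix $t>0$ and sort the forecasters by total score. Starting from the top, include forecasters until the next score is more than $tm$ below the last one included. Call the resulting set the *top cluster*. The cluster mechanism picks a uniformly random member of the top cluster with probability $1-\delta/2$, and otherwise runs $M^{\mathrm{one}}$.

### 5.1 Upper bound

**Theorem 16.** *Assume (1). The cluster mechanism is $(\epsilon,\delta)$-accurate for $t=\epsilon/(2n)$, and $(\epsilon,\delta)$-gap-accurate for $t=\epsilon/2$. All its rank inversions have width less than $(2n/\delta)e^{-t^2m/2}$.*

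Proof: Consider the event in Corollary 6. For $t=\epsilon/(2n)$, the top cluster spans less than $\epsilon m/2$, so it contains no $j$ with $a_j\le a^*-\epsilon$. For $t=\epsilon/2$ and gap at least $\epsilon$, the top cluster is $\{i^*\}$. In both cases the total failure probability is at most $\delta$.

Now let $a_i\ge a_j$. The top cluster can contain $j$ but not $i$ only if $F_j-F_i>tm$. By Lemma 5 and (2),

$$\pi_i-\pi_j\ge\frac\delta2\cdot\frac{a_i-a_j}{n-1}-e^{-t^2m/2}.\qquad\square$$

### 5.2 Lower bound

We return to the test reports of Section 4.2. For an integer $1\le s\le m/1000$, let $\mu$ be the equal mixture of the admissible laws of $V+s$ and $V-s$. The mixture itself need not be admissible. We show that it is close to a signed combination of admissible laws of mean zero, with coefficients that are not too large.

Let $\nu_j$ be the law of $\mathrm{Bin}(2j,\frac12)-j$. For $j\le N$ it is admissible: use $2j$ fair events, $N-j$ certain events and $N-j$ impossible ones. Let $d=\lceil700s^2/N+20\ln m\rceil$. Since (1) makes $m$ large, $d\le N/10$.

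**Lemma 17.** *There are reals $c_j$, for $N/2\le j\le N$, with $\sum_j|c_j|\le6^d$ and $\|\mu-\sum_jc_j\nu_j\|_1\le2m\,2^{-d/2}$.*

Proof: At frequency $\phi$, put $q=\cos^2(\phi/2)$. The characteristic function of $\nu_j$ is $q^j$. That of $\mu$ is $q^{N/2}T_s(2q-1)$, where $T_s$ is the Chebyshev polynomial. Let $\ell=\lfloor N/(10d)\rfloor\ge N/(20d)$ and $G(b)=T_s(2b^{1/\ell}-1)$.

All roots of $T_s$ are real and less than 1, so $|T_s(1+h)|\le T_s(1+|h|)\le e^{s\sqrt{2|h|}}$ for complex $h$. On the disc $|b-1|\le\frac12$ we have $|b^{1/\ell}-1|\le2^{1/\ell}-1\le1/\ell$. Hence $|G|\le e^{2s/\sqrt\ell}\le2^{d/2}$ on this disc. By Cauchy's estimate, the $j$th Taylor coefficient of $G$ at 1 has size at most $2^{d/2+j}$.

Let $G_d$ be the Taylor polynomial of degree $d-1$, and put $b=q^\ell\in[0,1]$. If $b\ge\frac34$, then $|G-G_d|\le2\cdot2^{-d/2}$. If $b<\frac34$, then $|G-G_d|\le2^{3d/2}$, while $q^{N/2}\le(\frac34)^{5d}\le4^{-d}$. So $q^{N/2}G_d(q^\ell)$ is within $2\cdot2^{-d/2}$ of the characteristic function of $\mu$ everywhere.

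Write this polynomial as $\sum_jc_jq^j$. Its exponents lie in $[N/2,N]$, and $\sum_j|c_j|\le2^{d/2}\sum_{j<d}4^j\le6^d$. By Fourier inversion, the two measures differ by at most $2\cdot2^{-d/2}$ at each of the $2N+1\le m$ possible values of $u$. □

**Lemma 18.** *Let $R=6^{-d}m^{-5}$, and suppose there is no rank inversion of width at least $R/m$. In a profile of test reports, let $w,w'$ be the payoffs of two forecasters of different types.*

*(a) If their expected scores are equal under a law $\nu$ that arises with some open event having probability $\frac12$, then $|\mathbb E_\nu[w-w']|\le2R$.*

*(b) If their handicaps are equal, then $|\mathbb E_\mu[w-w']|\le m^{-4}$.*

Proof: (a) Change the probability of that event to $\frac12+h$. The expectation of $w-w'$ is affine in $h$, with slope at most 2 in absolute value. One forecaster leads by at least $R$ when $h=R$, and the other does when $h=-R$. So this expectation vanishes somewhere in $[-R,R]$.

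(b) Part (a) applies to every $\nu_j$ in Lemma 17. This gives the bound $2R\,6^d+2m\,2^{-d/2}\le m^{-4}$. □

**Theorem 19.** *Assume (1). There is an absolute constant $C$ such that:*

*(a) Every $(\epsilon,\delta)$-gap-accurate mechanism has a rank inversion of width at least $\exp(-C(\epsilon^2m+\ln m))$.*

*(b) If $\epsilon^2m\ge n^2$, every $(\epsilon,\delta)$-accurate mechanism has a rank inversion of width at least $\exp(-C(\epsilon^2m/n^2+\ln m))$.*

Proof: In each part we choose $s$ and contradict the conclusion of Lemma 18. This yields an inversion of width at least $6^{-d}m^{-6}$, where $d=O(s^2/m+\ln m)$.

(a) We use a version of the three-forecaster example of Frongillo et al. [2020]. Take $s=\lceil\epsilon m\rceil$. Two forecasters report $v(1,0)$ and $v(-1,0)$, and all others report $v(0,0)$. Under each half of $\mu$, one of the two gamblers leads by at least $\epsilon$ in accuracy. So under $\mu$ each gambler has expected payoff at least $\frac38$, and each safe forecaster at most $\frac14$. This contradicts Lemma 18(b).

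(b) For $n<18$ this follows from (a). Otherwise let $H=\lfloor n/18\rfloor$ and $s=\lceil2\epsilon m/H\rceil$. Then $s\le\min(3\epsilon m,\,73\epsilon m/n)$ and $2Hs\le5\epsilon m\le N$.

Assign the reports $v(\sigma,rs)$, for $\sigma\in\{-1,0,1\}$ and $0\le r\le2H$, to $3(2H+1)\le n/2$ forecasters. The rest report $v(0,\epsilon m)$, and so have total expected payoff at most $\delta$ under every admissible law. Let $g_r$ be the expected payoff of $v(0,rs)$ under $\mu$. Each of the remaining forecasters leads $v(0,Hs)$ by at least $\epsilon m\ge R$, so $g_H\le2\delta/n$.

Fix $0<r<2H$. Under $V+s$, the gambles $v(1,rs)$ and $v(-1,rs)$ tie with the safe reports on rungs $r-1$ and $r+1$ respectively. Under $V-s$ the roles are exchanged. By Lemma 18(a), the two gambles' total expected payoff under $\mu$ is within $4R$ of $g_{r-1}+g_{r+1}$. By Lemma 18(b), it is within $2m^{-4}$ of $2g_r$. Therefore

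$$g_{r-1}-2g_r+g_{r+1}\le3m^{-4}.$$

Summing twice gives $g_{H-j}+g_{H+j}\le2g_H+3j^2m^{-4}$ for $0\le j\le H$. Using Lemma 18(b) once more, the $3(2H+1)$ forecasters on the rungs have total expected payoff at most

$$3(2H+1)g_H+n^3m^{-4}\le\delta+1/m<1-\delta.$$

Everyone else has total expected payoff at most $\delta$. This is a contradiction, because payoffs sum to 1. □

Together, Theorems 16 and 19 show that the optimal width of rank inversions for accurate mechanisms is $\exp(-\Theta(\epsilon^2m/n^2))$ once $\epsilon^2m\ge Cn^2\ln(m/\delta)$. For gap-accurate mechanisms it is $\exp(-\Theta(\epsilon^2m))$ once $\epsilon^2m\ge C\ln(nm/\delta)$. By contrast, Theorem 14 with $\Lambda=1$ forces width $\Omega(1/(\epsilon m))$ on accurate mechanisms as long as $\epsilon^2m$ is at most a small constant times $n^2/L$. The two notions in Definition 3 are thus exponentially far apart in this respect.

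For fixed $\delta$, these results locate the transition at $m\approx n^2/\epsilon^2$ up to logarithmic factors. We do not determine the optimal width within that window. We also do not claim that the mechanisms attaining the upper bounds in Sections 4 and 5 are exactly truthful.

## References

David J. Aldous. A prediction tournament paradox. arXiv:1903.02131, 2019.

Daniel Barron, George Georgiadis, and Jeroen Swinkels. Optimal contracts with a risk-taking agent. *Theoretical Economics*, 15(2):715–761, 2020.

Rafael Frongillo, Robert Gomez, Anish Thilagar, and Bo Waggoner. Efficient and truthful forecasting competitions. Manuscript, November 2020.

Rafael Frongillo, Robert Gomez, Anish Thilagar, and Bo Waggoner. Efficient competitions and online learning with strategic forecasters. In *Proceedings of the 22nd ACM Conference on Economics and Computation*, EC 2021, 2021. arXiv:2102.08358.

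E. L. Lehmann and Joseph P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

Kenneth C. Lichtendahl, Jr. and Robert L. Winkler. Probability elicitation, scoring rules, and competition among forecasters. *Management Science*, 53(11):1745–1755, 2007.

Jens Witkowski, Rupert Freeman, Jennifer Wortman Vaughan, David M. Pennock, and Andreas Krause. Incentive-compatible forecasting competitions. In *Proceedings of the 32nd AAAI Conference on Artificial Intelligence*, AAAI 2018, 2018.

Jens Witkowski, Rupert Freeman, Jennifer Wortman Vaughan, David M. Pennock, and Andreas Krause. Incentive-compatible forecasting competitions. *Management Science*, 69(3):1354–1374, 2023. arXiv:2101.01816.
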